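# Recovering the coefficients of an S.D.E. from the labels of arbitrarily selected paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least-squares classifier of Denis and Ella-Mintsa fits $K$ drifts and a diffusion coefficient by predicting labels alone. We ask whether this recovers the true coefficients. It does wherever three drifts differ, and two suffice if the diffusion coefficient is known. This remains true when paths are recorded through an unknown selection rule, which may depend on the whole trajectory and may vanish, provided that recorded paths can end near the point of interest and near the starting point. For $\beta$-Hölder coefficients, the minimax rate under such selection is $N^{-\beta/(2\beta+5)}$ for a drift and $N^{-(\beta+1)/(2\beta+5)}$ for a difference of drifts. Classification keeps the rate $N^{-\beta/(2\beta+1)}$, even on sets of paths that are never recorded. The main tool is a Remez-type inequality for the Brownian bridge.

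**Keywords.** Diffusion process, Empirical risk minimization, Selection bias, Identifiability, Minimax rates.

## 1. Introduction

Samples of trajectories are often filtered by the trajectories themselves: a particle leaves the field of view, a fund closes after losses, a patient drops out. We study this situation in the multiclass model

$$dX_t=b^*_Y(X_t)\,dt+\sigma^*(X_t)\,dW_t,\qquad t\in[0,1],\qquad X_0=0, \tag{1}$$

where the label $Y\in\{1,\dots,K\}$ is independent of the Brownian motion $W$.

Denis and Ella-Mintsa (2025) insert candidate coefficients into the formula for $P(Y=k\mid X)$ and minimize the empirical square loss. Their empirical risk minimizer (E.R.M.) therefore returns drifts and a diffusion coefficient, although it never fits the law of $X$. They analyse its predictions. We ask: *are the fitted coefficients the true ones, and how fast can coefficients be learned in this way?*

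The question matters because the conditional law of $Y$ given $X$ is what survives selection. Suppose that a path is recorded with an unknown probability $w(X)$. With one class, Girsanov's theorem allows any compactly supported Lipschitz change of the drift to be absorbed into $w$. We show that a second class removes this ambiguity.

### 1.1 Related works

Classification in model (1) was studied by Cadre (2013) and Denis et al. (2020, 2024). The E.R.M. above attains $N^{-\beta/(2\beta+1)}$ up to logarithms. Later works treat fast rates (Ella-Mintsa, 2026; Meng and Reiß, 2026) and multivariate paths (Zhao et al., 2026). Drifts can be estimated from independent paths at the rate $N^{-\beta/(2\beta+1)}$ (Comte and Genon-Catalot, 2020). All these results concern unselected samples. The comparison of conditional and full-likelihood fitting goes back to Efron (1975).

In the language of missing data, our label is a nonresponse instrument. Tang et al. (2003) fit the conditional law of such a variable among respondents, in parametric models. Nonparametric identification usually rests on positivity of $w$ and on completeness (D'Haultfœuille, 2010). Completeness fails for a finite instrument and a continuous outcome; see Beppu and Morikawa (2023) for conditions that replace it. We need neither assumption.

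For truncated Gaussian samples, Daskalakis et al. (2018) and Kontonis et al. (2019) use anti-concentration of polynomials in place of positivity. Kalavasis et al. (2024) use it for transfer learning. We follow this idea, but our scores form an infinite-dimensional, non-polynomial class and require a new inequality. Our correction step adapts the augmented minimax linear estimator of Hirshberg and Wager (2021).

### 1.2 Main contribution

i) We determine what the square loss identifies under an arbitrary selection rule (Theorem 3.1), with a sharp stability exponent (Corollary 3.3).

ii) We show that an occupation integral of the Brownian bridge controls its integrand on every event of given probability (Theorem 3.2).

iii) We prove that the E.R.M. keeps its classification rate on paths that the selection excludes (Theorem 5.1).

iv) We obtain the pointwise minimax rates for the drifts and their differences, without logarithmic factors (Theorems 5.2 and 5.3).

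### 1.3 Outline of the paper

Section 2 gives the model and Section 3 treats identifiability. Section 4 describes the procedure, Section 5 gives its rates, and Section 6 discusses open points. Proofs are in the Appendix.

**Notations.** We write $\mathrm{softmax}^p_k(y)=p_ke^{y_k}/\sum_lp_le^{y_l}$. Fix $L>0$ and $\beta\ge1$. The Hölder norm on $[-L,L]$, with $\lceil\beta\rceil-1$ derivatives, is $\|\cdot\|_{(\beta)}$, so that $\|\cdot\|_{(1)}$ is the Lipschitz norm. Functions on $[-L,L]$ are extended continuously by constants. For a compact interval $I$,

$$\|G\|_{-1,I}=\sup\Big\{\int G\phi:\ \phi\in H^1_0(I),\ \|\phi'\|_2\le1\Big\}.$$

This is also the least $L^2(I)$ norm of a primitive of $G$. We set $I(z,\eta)=[(z\wedge0)-\eta,(z\vee0)+\eta]$ and $r_N=N^{-\beta/(2\beta+1)}$. Under $\mathbb P_z$, the process $Z$ is a Brownian bridge from $0$ to $z$ on $[0,1]$, and $A(G)=\int_0^1G(Z_s)ds$. Constants $c,C$ depend only on the fixed quantities in the assumptions.

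## 2. Model and assumptions

### 2.1 Multiclass setup with selection

Let $P$ be the law of $(X,Y)$ and $p^*$ that of $Y$. Put $a^*=\sigma^{*2}$ and $\theta^*=(b_1^*,\dots,b_K^*,a^*)$. A *selection rule* is a Borel map $w:C([0,1])\to[0,1]$ with $E_Pw(X)>0$. Recorded pairs have the law

$$dQ=\frac{w(X)}{E_Pw(X)}\,dP .$$

The vector $\pi^*(X)$ of conditional class probabilities is the same under $P$ and $Q$.

Let $\bar X=(X_{i/n})_{0\le i\le n}$, with $n\ge N$. We observe two samples $\mathcal D_N,\mathcal D'_N$, each of $N$ independent copies of $(\bar X,Y)$ under $Q$. As in Denis and Ella-Mintsa (2025), we also have a sample $\mathcal Y_N$ of $N$ labels drawn from $p^*$. The three samples are independent. Their setting is the case $w\equiv1$.

### 2.2 Main assumptions

**Assumption 2.1.** The functions $b_k^*$ and $a^*$ are $R$-Lipschitz on $\mathbb R$. Moreover $|b_k^*(0)|\le R$, $1/R\le a^*\le R$ and $p_k^*\ge1/R$.

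A vector $\theta=(b_1,\dots,b_K,a)$ is *admissible* if it satisfies these conditions for some $R$. Drifts may be unbounded. The remaining assumptions serve only for quantitative results.

**Assumption 2.2.** The restriction of $\theta^*$ to $[-L,L]$ belongs to
$$\Theta=\{\theta:\ \|b_k\|_{(\beta)}\le R,\ \|a\|_{(\beta)}\le R,\ a\ge1/R\}.$$

**Assumption 2.3 (coverage of $J\subset(-L,L)$).** There is $q>0$ such that, for every Borel set $B\subset J$,
$$E_P\big[w(X)\,\mathbf 1\{\|X\|_\infty<L,\ X_1\in B\}\big]\ge q|B|.$$

Apart from the overall recording rate, this condition concerns only the recorded paths. It allows $w$ to vanish. For instance, $w=\mathbf 1\{\max X>1\}$ covers $[-1,1]$ with $L=2$ (see Lemma A.3).

For estimation at a point $x$, put $J_h=[-h,h]\cup[x-h,x+h]$ and fix $\rho>0$.

**Assumption 2.4 (separation at $x$).** Either (a) three of the values $b_k^*(x)$ are pairwise at distance at least $\rho$, or (b) two of them are, and $a^*(x)$ is known. In case (b), candidates are required to satisfy $a(x)=a^*(x)$.

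### 2.3 Score functions and the square loss

For a pair of functions $f=(u,v)$, set

$$F[f]=\int_0^1u(X_s)dX_s-\int_0^1v(X_s)ds,\qquad \bar F[f]=\sum_{i<n}\Big(u(X_{i/n})(X_{(i+1)/n}-X_{i/n})-\frac{v(X_{i/n})}n\Big).$$

Let $f_k^\theta=(b_k/a,\ b_k^2/(2a))$, and define

$$\pi_\theta=\mathrm{softmax}^{p^*}\big((F[f^\theta_k])_k\big),\qquad \bar\pi_{\theta,p}=\mathrm{softmax}^{p}\big((\bar F[f^\theta_k])_k\big),\qquad \bar\pi^*=\bar\pi_{\theta^*,p^*}.$$

Girsanov's formula gives $\pi^*=\pi_{\theta^*}$ (Denis et al., 2020). Under $Q$, the excess $L_2$ risk of the score $2\pi_\theta-1$ is four times

$$\mathcal E(\theta)=E_Q|\pi_\theta-\pi^*|^2 .$$

Scores depend on $\theta$ only through $f^\theta_{kl}=f^\theta_k-f^\theta_l=(u_{kl},v_{kl})$, where

$$u_{kl}=\frac{b_k-b_l}{a},\qquad v_{kl}=u_{kl}\,\frac{b_k+b_l}2 . \tag{2}$$

For locally Lipschitz $f$, Itô's formula gives

$$F[f]=U(X_1)-\int_0^1G(X_s)ds,\qquad U(y)=\int_0^yu,\qquad G=v+\tfrac12a^*u' . \tag{3}$$

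Throughout, $U$ and $G$ are attached to $f$ in this way. The same splitting underlies the theory of diffusions with identical bridges (Benjamini and Lee, 1997).

## 3. What the square loss determines

### 3.1 Identifiability

Let $\mathcal T$ be the support of the law of $X_1$ under $Q$.

**Theorem 3.1.** *Grant Assumption 2.1, and let $w$ be any selection rule with $0\in\mathcal T$. Let $\theta$ be admissible with $\mathcal E(\theta)=0$, and let $x\in\mathcal T$.*

*(i) If the numbers $b_k^*(x)$ take at least three values, then $\theta(x)=\theta^*(x)$.*

*(ii) If they take exactly two values, with midpoint $m(x)$, then*
$$b_k(x)=m(x)+\frac{a(x)}{a^*(x)}\big(b_k^*(x)-m(x)\big)\quad\text{for all }k. \tag{4}$$

*Conversely, let $K=2$.*

*(iii) For every $a$, the drifts defined on $\mathbb R$ by (4), with $m=(b_1^*+b_2^*)/2$, give the same scores as $\theta^*$.*

*(iv) If $y\notin\mathcal T$ and $b_1^*(y)\ne b_2^*(y)$, then $Q$ is also generated by another selection rule and another admissible model, with the same $a^*$ and $p^*$, in which both drifts have different values at $y$.*

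With two classes, the square loss thus carries no information on $\sigma^*$. With three, the labels determine it. By (iv), what matters is where the recorded paths *end*: passing through a point is not enough.

### 3.2 Stability

**Theorem 3.2.** *For all $q,L>0$ there are $\eta\in(0,1]$ and $C$ such that*
$$\|G\|_{-1,I(z,\eta)}\le C\,\mathbb E_z\big[\mathbf 1_S\,|A(G)|\big]$$
*for every $|z|\le L$, every locally bounded Borel function $G$, and every event $S$ with $\mathbb P_z(S)\ge q$.*

The event may depend on $G$. Lemma A.1 gives a reverse bound in the same type of norm.

Applied to (3), the theorem shows that labels reveal $U$, and reveal $G$ in $H^{-1}$. Since $v=G-a^*U''/2$, recovering the coefficients costs two derivatives.

**Corollary 3.3.** *Grant Assumptions 2.1–2.4 with $J=J_\rho$. Every admissible $\theta$ whose restriction lies in $\Theta$ satisfies*
$$|\theta(x)-\theta^*(x)|\le C\,\mathcal E(\theta)^{\beta/(2\beta+5)}.$$
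*The exponent cannot be improved, even for constant $w$.*

## 4. Procedure

### 4.1 E.R.M. step

Let $\hat p_k$ be the larger of $1/R$ and the frequency of class $k$ in $\mathcal Y_N$. Define the observable event

$$\Omega=\Big\{\max_i|X_{i/n}|\le L,\ \ V_n\le2R\Big\},\qquad V_n=\sum_{i<n}(X_{(i+1)/n}-X_{i/n})^2 .$$

Let $\Theta_N\subset\Theta$ be a minimal $r_N$-net for the uniform norm. From $\mathcal D_N$, compute

$$\hat\theta\in\arg\min_{\theta\in\Theta_N}\sum_{j}\mathbf 1_\Omega(\bar X^j)\sum_k\big(\mathbf 1\{Y_j=k\}-\bar\pi_{\theta,\hat p,k}(\bar X^j)\big)^2 .$$

Put $\hat\pi=\bar\pi_{\hat\theta,\hat p}$ and $\hat g=\arg\max_k\hat\pi_k$. This is the criterion of Denis and Ella-Mintsa, restricted to $\Omega$, with a net in place of their spline space.

**Proposition 4.1.** *Under Assumptions 2.1–2.3 with $|J|>0$,*
$$\mathbb E\,E_Q\big[\mathbf 1_\Omega|\hat\pi-\pi^*|^2\big]\le Cr_N^2 .$$
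*If moreover $J=J_\rho$ and Assumption 2.4(a) holds, then $\mathbb E|\hat\theta(x)-\theta^*(x)|\le Cr_N^{2\beta/(2\beta+5)}$.*

The fitted coefficients are therefore consistent. A correction brings the drifts to the optimal rate.

### 4.2 Correction step

Now let $(\bar X^j,Y_j)$ denote the points of $\mathcal D'_N$. Let $\ell(f)$ be either $u(x)$ or $v(x)$. Among the $\alpha\in\mathbb R^N$ with $\alpha_j=0$ whenever $\bar X^j\notin\Omega$, let $\hat\alpha$ minimize the convex function

$$\mathrm{Cr}(\alpha)=\sup_{\|f\|_{(\beta)}\le1}\Big|\ell(f)-\frac1N\sum_j\alpha_j\bar F[f](\bar X^j)\Big|+\frac{|\alpha|_2}N+\frac{|\alpha|_\infty}{N^{4/7}} .$$

Define

$$\tilde\ell_{kl}=\ell(f_{kl}^{\hat\theta})+\frac1N\sum_j\hat\alpha_j\Big(\frac{\mathbf 1\{Y_j=k\}}{\hat\pi_k(\bar X^j)}-\frac{\mathbf 1\{Y_j=l\}}{\hat\pi_l(\bar X^j)}\Big). \tag{5}$$

The two choices of $\ell$ give $\tilde u_{kl}$ and $\tilde v_{kl}$. Finally, let $\tilde\theta\in[-R,R]^K\times[1/R,R]$ be a vector whose image under (2) is closest to $(\tilde u_{kl},\tilde v_{kl})_{k,l}$. The rule $w$ is never estimated.

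## 5. Rates of convergence

### 5.1 Classification of unrecorded paths

**Theorem 5.1.** *Grant Assumptions 2.1–2.3, where $J$ is a compact interval with $0$ in its interior. Let $\mathcal J=\{X([0,1])\subset J\}$. Then*
$$\mathbb E\,P\big(\hat g(\bar X)\ne Y,\ \mathcal J\big)-P\big(g^*(X)\ne Y,\ \mathcal J\big)\le CN^{-\beta/(2\beta+1)},$$
*where $g^*$ is the Bayes classifier.*

The risk is computed under the unselected law $P$. For $w=\mathbf 1\{\max X>1\}$ and $J=[-1,1]$, every training path leaves $J$, while the bound concerns the paths that stay in $J$.

### 5.2 Minimax rates for the coefficients

**Theorem 5.2.** *Under Assumptions 2.1–2.3 with $J=J_\rho$,*
$$\mathbb E|\tilde u_{kl}-u^*_{kl}(x)|\le CN^{-\frac{\beta+1}{2\beta+5}},\qquad \mathbb E|\tilde v_{kl}-v^*_{kl}(x)|\le CN^{-\frac{\beta}{2\beta+5}} .$$
*If Assumption 2.4 also holds, then $\mathbb E|\tilde\theta-\theta^*(x)|\le CN^{-\beta/(2\beta+5)}$.*

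When $a^*(x)$ is known, $a^*(x)\tilde u_{kl}$ estimates $(b_k^*-b_l^*)(x)$ at the faster rate. Both rates for the drifts are optimal, however mild the selection.

**Theorem 5.3.** *Fix $|x|<L$, distinct reals $\mu_1,\dots,\mu_K$, and $\delta\in(0,1/2]$. Let $\mathcal P$ be the set of models in which $\sigma^*=1$, $p^*$ is uniform, $w\ge1-\delta$, and each $b_k^*-\mu_k$ has compact support in $(-L,L)$ and Hölder norm at most $\delta$. For $k\ne l$ and $N$ large,*
$$\inf_T\sup_{\mathcal P}\mathbb E|T-b_k^*(x)|\ge cN^{-\frac\beta{2\beta+5}},\qquad \inf_T\sup_{\mathcal P}\mathbb E|T-(b_k^*-b_l^*)(x)|\ge cN^{-\frac{\beta+1}{2\beta+5}} .$$
*The infima run over all estimators, including those that see the continuous paths.*

For small $\delta$ and $\rho$, the class $\mathcal P$ satisfies Assumptions 2.1–2.4 with fixed $R$ and $q$, so the bounds match.

## 6. Discussion

A criterion that only predicts labels identifies the dynamics of each class and is unaffected by selection on the path. The space dependence of the drifts is essential. In the white-noise model of Gadat et al. (2020), the posterior determines only $b_1-b_2$ and one linear functional of $b_1+b_2$.

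Our procedure uses $\beta$ and $R$, and we have not studied it numerically. We do not claim that its rate for $a^*$ is optimal, since quadratic variation carries further information. Adaptation, rates at points where two drifts cross, and multivariate diffusions remain open.

# Appendix

## A. Technical results

**Lemma A.1.** *Let $I\subset[-M,M]$ be an interval containing $0$. Under Wiener measure, and under $\mathbb P_z$ for $|z|\le M$,*
$$\mathbb E\big[A(G)^2;\ Z([0,1])\subset I\big]\le C_M\|G\|^2_{-1,I}.$$

*Proof.* Let $\Gamma$ be the primitive of $G$ with least $L^2(I)$ norm. For a Brownian motion started in $I$, as long as it stays in $I$,
$$\frac12\int_0^tG(W_s)ds=\int_{W_0}^{W_t}\Gamma-\int_0^t(\Gamma\mathbf 1_I)(W_s)dW_s .$$
The first term is at most $|I|^{1/2}\|\Gamma\|_2$ in absolute value. For $t\le1$, the second has second moment at most $\|\Gamma\|_2^2\int_0^1(2\pi s)^{-1/2}ds$.

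For the bridge, cut at time $1/2$ and reverse the second half. Each half has density at most $\sqrt2e^{z^2/2}$ with respect to a Brownian motion. ∎

For $I=[z_-,z_+]$, the functions
$$e_j(y)=\frac{\sqrt{2|I|}}{j\pi}\sin\frac{j\pi(y-z_-)}{|I|},\qquad j\ge1,$$
form an orthonormal basis of $H_0^1(I)$ and are orthogonal in $L^2(I)$. Hence

$$d(G,I)^2:=\sum_{j\ge2}\Big(\int_IGe_1e_j\Big)^2=\min_{\kappa\in\mathbb R}\|(G-\kappa)e_1\|_{-1,I}^2 . \tag{6}$$

This vanishes only if $G$ is a.e. constant on $I$.

**Lemma A.2.** *Let $z_-<0<z_+$ and $z\ne z_\pm$. With a universal constant $C$,*
$$\mathbb P_z\big(I\subset Z([0,1]),\ |A(G)|\le\varepsilon\big)\le\frac{Ce^{z^2/2}}{\min_\pm|z-z_\pm|}\sqrt{\frac{\varepsilon}{d(G,I)}} .$$

*Proof.* We use two results of Williams (1974); see also Revuz and Yor (1999, Chapters VII and XI).

- Run a Brownian motion from $0$ until it hits $r>0$. The part after its last zero is a three-dimensional Bessel process from $0$ run until it hits $r$, and is independent of the earlier part.
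- The occupation density of this stopped Bessel process has the law of $(|B_y|^2)_{0\le y\le r}$, where $B$ is a planar Brownian bridge from $0$ to $0$ of length $r$.

By symmetry, consider only paths that visit $z_-$ and later $z_+$. Let $\tau<1$ be the first time at which this has happened. On $\{\tau<1\}$, the path up to $\tau$ has density $g_{1-\tau}(z-z_+)/g_1(z)\le e^{z^2/2}/|z-z_+|$ with respect to Wiener measure, where $g_t$ is the heat kernel. The rest of the path is a function of $\tau$ and of an independent standard bridge. Conditioning on that bridge, it suffices to bound
$$\mathbb P\Big(\Big|\int_0^\tau G(W_s)ds-\Phi(\tau)\Big|\le\varepsilon\Big)$$
uniformly over Borel functions $\Phi$.

Condition also on the path before its last visit to $z_-$ prior to $\tau$. By Williams' results, it remains to bound, uniformly in $\Phi$,
$$\mathbb P\Big(\Big|\int_IG|B|^2-\Phi\Big(\int_I|B|^2\Big)\Big|\le\varepsilon\Big),\qquad B=\sum_{j\ge1}\xi_je_j,$$
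where the $\xi_j$ are independent standard Gaussian vectors in $\mathbb R^2=\mathbb C$.

Write $\xi_1=|\xi_1|e^{i\vartheta}$ and condition on everything except the uniform angle $\vartheta$. By orthogonality, $\int|B|^2$ is then fixed, whereas
$$\int G|B|^2=\text{const}+2|\xi_1|\,\mathrm{Re}(e^{-i\vartheta}\zeta),\qquad \zeta=\sum_{j\ge2}\xi_j\int Ge_1e_j .$$
Since $\sup_t\mathbb P(|\cos\vartheta-t|\le r)\le C\sqrt r$, the probability is at most $C\sqrt\varepsilon\,\mathbb E(|\xi_1||\zeta|)^{-1/2}$. Finally, $\zeta$ is independent of $\xi_1$ and has the law of $d(G,I)\xi_1$. ∎

The next lemma transfers these bounds to $X$. Let $\lambda(y)=\int_0^y1/\sigma^*$.

**Lemma A.3.** *Under Assumption 2.1, the law of $\lambda(X)$ is absolutely continuous with respect to Wiener measure. On $\{\|X\|_\infty<L\}$, its density agrees with a positive variable $D$ whose second moment is at most $C$ and which satisfies*
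$$\mathbb E_z[D^2+D^{-1}]\le C\quad\text{for a.e. }z\in\lambda([-L,L]).$$
*In particular $P(\|X\|_\infty<L,\ X_1\in B)\le C|B|$. For $I\subset[-L-1,L+1]$, the norms $\|G\|_{-1,I}$ and $\|G\circ\lambda^{-1}\|_{-1,\lambda(I)}$ are uniformly equivalent.*

*Proof.* Given $Y=k$, the process $\lambda(X)$ is a nonexploding Brownian motion with the locally bounded drift $c_k=(b_k^*/\sigma^*-\sigma^{*\prime}/2)\circ\lambda^{-1}$. This gives absolute continuity.

Set $c_k=0$ outside $\lambda([-L,L])$, let $D_k$ be its Girsanov density, and put $D=\sum_kp_k^*D_k$. Up to a constant, $D_k^2$ and $D_k^{-1}$ are bounded by the Girsanov densities of the drifts $2c_k$ and $-c_k$. A Brownian motion with bounded measurable drift has a bounded density at time 1, with a bound depending only on that of the drift (Aronson, 1968). This proves the moment bounds.

The norms are equivalent because $\phi\mapsto(\phi\sigma^*)\circ\lambda^{-1}$ and its inverse are bounded between the $H_0^1$ spaces. ∎

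By Cauchy–Schwarz, $\mathbb E_z[\mathbf 1_SD]\ge c\,\mathbb P_z(S)^2$ for every event $S$. This justifies the example after Assumption 2.3.

**Lemma A.4.** *Under Assumption 2.1, for $f$ Lipschitz on $[-L,L]$,*
$$E_P\big(F[f]^2+\bar F[f]^2\big)\le C\|f\|_\infty^2,\qquad E_P(\bar F[f]-F[f])^2\le C\|f\|_{(1)}^2/n,$$
$$E_P|\bar\pi^*-\pi^*|^2+P(V_n>2R)\le C/n .$$
*Moreover $|F[f]|\le C\|f\|_{(1)}$ on $\{\|X\|_\infty<L\}$, and $|\bar F[f]|\le C\|f\|_{(1)}$ on $\Omega$.*

*Proof.* Let $\underline s=\lfloor ns\rfloor/n$. The first two bounds follow from Itô's isometry, the moments of $\|X\|_\infty$, and $E|X_s-X_{\underline s}|^4\le C/n^2$. The bound on $\bar\pi^*$ follows in the same way, since the local Lipschitz constants of $f_k^{\theta^*}$ grow polynomially.

The variable $V_n-\int_0^1a^*(X_s)ds=2\int_0^1(X_s-X_{\underline s})dX_s$ has second moment at most $C/n$, which bounds $P(V_n>2R)$. The last two claims follow from (3) and from
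$$\Big|\sum_iu(X_{i/n})(X_{(i+1)/n}-X_{i/n})-U(X_1)\Big|\le\|u\|_{(1)}V_n/2 .\qquad∎$$

Under Assumption 2.3 we have $wP\le Q\le P/(q|J|)$, so these bounds also hold under $Q$. The lemma also shows that all coordinates of $\hat\pi$ and $\bar\pi^*$ exceed some $c>0$ on $\Omega$.

**Lemma A.5.** *Under Assumption 2.4, for $\theta(x),\theta^*(x)\in[-R,R]^K\times[1/R,R]$,*
$$|\theta(x)-\theta^*(x)|\le C\sum_{k,l}\big(|u_{kl}-u^*_{kl}|+|v_{kl}-v^*_{kl}|\big)(x).$$

*Proof.* Let $m_{kl}=(b_k+b_l)/2$. The identity
$$u^*_{kl}(m_{kl}-m^*_{kl})=(v_{kl}-v^*_{kl})-m_{kl}(u_{kl}-u^*_{kl})$$
controls the midpoint of each separated pair. Number the separated classes first.

In case (a), $b_1=m_{12}+m_{13}-m_{23}$, and similarly for $b_2$. Then $a$ is controlled by
$$u_{12}^*(a-a^*)=(b_1-b_2)-(b_1^*-b_2^*)-a(u_{12}-u_{12}^*).$$
In case (b), use $b_1=m_{12}+au_{12}/2$. In both cases, conclude with $b_k=b_1+au_{k1}$. ∎

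## B. Proofs of Section 3

### B.1 Proof of Theorem 3.1

Let $f=f^\theta_{kl}-f^{\theta^*}_{kl}$, so that $F[f]=0$, $Q$-a.s. Consider the intervals $I$ with rational endpoints and $0$ in their interior such that $Q(I\subset X([0,1]))>0$.

On each of them $G$ is a.e. constant. Otherwise, pass to Wiener measure by Lemma A.3 and condition on the endpoint. Lemma A.2, applied to $(G-U(X_1))\circ\lambda^{-1}$ with $\varepsilon\downarrow0$, would give $P(I\subset X([0,1]),\ F[f]=0)=0$, a contradiction.

These intervals overlap, so the constant $\kappa$ is the same for all of them. Their union contains the interior of the range of $Q$-almost every path, and this interior contains $X_1$. As $X_1$ has a density, (3) gives $U(X_1)=G(X_1)=\kappa$, $Q$-a.s. By continuity $U=\kappa$ on $\mathcal T$. Since $0\in\mathcal T$, we get $\kappa=0$.

The derivative of a locally Lipschitz function vanishes a.e. on its zero set. Hence $u=u'=0$ a.e. on $\mathcal T$, and so $u(X_1)=v(X_1)=0$, $Q$-a.s. By continuity, $u=v=0$ on $\mathcal T$. Now (i) follows from Lemma A.5, while (ii) and (iii) follow from (2).

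For (iv), choose a neighbourhood of $y$ that avoids $\mathcal T$ and on which $u_{12}^*$ is bounded away from zero. Take a small smooth $\phi$ with compact support there, such that $\phi'(y)=0\ne\phi''(y)$. On this neighbourhood put
$$u=u^*_{12}+\phi',\qquad v=v^*_{12}-a^*\phi''/2,\qquad b_{1,2}=v/u\pm a^*u/2,$$
and leave the drifts unchanged elsewhere. Both drifts change at $y$. By (3), the log-odds change by $\phi(X_1)$, which is zero $Q$-a.s.

Again by (3), the likelihood ratio $\Lambda$ of the new law of $X$ to the old one is bounded above and below. For small $c$, the selection rule $cw/\Lambda$ then reproduces $Q$. ∎

### B.2 Proof of Theorem 3.2

For $r>0$ we have $\mathbb P_z(\max Z<(z\vee0)+r)=1-e^{-2r(|z|+r)}$, and likewise for the minimum. We can therefore choose $\eta\le1$ and $M\ge L$ such that
$$\mathcal R=\{I(z,3\eta)\subset Z([0,1])\subset(-M,M)\}$$
has probability at least $1-q/8$ for all $|z|\le L$.

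By homogeneity, assume $\|G\|_{-1,I(z,\eta)}=1$. It suffices to find $\varepsilon=\varepsilon(q,L)>0$ with $\mathbb P_z(|A(G)|\le\varepsilon)\le q/2$, since then $\mathbb E_z[\mathbf 1_S|A(G)|]\ge\varepsilon q/2$.

Let $\delta\le\eta$ and $t\le1/2$ be positive. Define
$$I_{ij}=[-i\delta,j\delta],\qquad \nu_{ij}=\min_\kappa\|G-\kappa\|_{-1,I_{ij}},$$
$$C_{ij}=\{i\delta\le-\min Z<(i+1)\delta,\ \ j\delta\le\max Z<(j+1)\delta\}.$$
The numbers $\nu_{ij}$ are nondecreasing in each index. We consider only the $O(\delta^{-2})$ cells $C_{ij}$ that meet $\mathcal R$. For these, $I_{ij}\supset I(z,2\eta)$. They are of three kinds.

*Cells with $\nu_{i-1,j-1}\le t<\nu_{i+1,j+1}$.* By monotonicity, each diagonal $i-j=\text{const}$ contains at most two of them, so there are $O(1/\delta)$ in all. The method of images gives
$$\mathbb P_z(z_-<\min Z,\ \max Z<z_+)=\sum_{m\in\mathbb Z}\frac{g_1(z+2mr)-g_1(2z_+-z+2mr)}{g_1(z)},\qquad r=z_+-z_- .$$
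On our cells $r\ge4\eta$, and termwise differentiation shows that $(\min Z,\max Z)$ has a bounded density there. These cells thus have total probability at most $C\delta$. Fix $\delta$ so that this is at most $q/8$.

*Cells with $\nu_{i+1,j+1}\le t$.* Let $\kappa$ attain this minimum. Then $|\kappa|\,\|1\|_{-1,I(z,\eta)}\ge1-t$, so $|\kappa|\ge c_0>0$. If $|A(G)|\le\varepsilon\le c_0/2$, then $|A(G-\kappa)|\ge c_0/2$. On the cell, the path stays in $I_{i+1,j+1}$. By Lemma A.1, each cell contributes at most $Ct^2$. Fix $t$ so that the total is at most $q/8$.

*Cells with $\nu_{i-1,j-1}>t$.* Let $e_1$ be the first sine function of $I_{ij}$. Division by $e_1$ is bounded on $H^1_0(I_{i-1,j-1})$, with norm depending only on $\delta$ and $M$. By (6), $d(G,I_{ij})\ge ct$. By Lemma A.2, each cell contributes at most $C\sqrt{\varepsilon/t}$. Fix $\varepsilon\le c_0/2$ so that the total is at most $q/8$.

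Adding these three bounds to $\mathbb P_z(\mathcal R^c)$ gives $q/2$. ∎

### B.3 Two stability inequalities

**Proposition B.1.** *Under Assumptions 2.1 and 2.3, there are $\eta\in(0,1]$, $C$, and an event $S\subset\{\|X\|_\infty<L\}$ with the following properties. On $S$, the occupation density of $X$ has $L^2$ norm at most $C$. For every Lipschitz $f$, there is $\kappa\in\mathbb R$ such that, for all Borel $B\subset J$,*
$$\int_B\Big(|U(y)-\kappa|+\|G-\kappa\|_{-1,I(y,\eta)}\Big)dy\le C\,E_Q\big[\mathbf 1_S\mathbf 1_B(X_1)|F[f]|\big]. \tag{7}$$

*Proof.* Work with $Z=\lambda(X)$, and put $\varrho=w\mathbf 1\{\|X\|_\infty<L\}D$. For a.e. $z\in\lambda(J)$, coverage gives $\mathbb E_z\varrho\ge c$, and Lemma A.3 gives $\mathbb E_z\varrho^2\le C$. By the Paley–Zygmund inequality, $\mathbb P_z(\varrho\ge c/2)\ge c'$.

The squared $L^2$ norm of the occupation density of the bridge has mean at most
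$$2\iint_{0<s<t<1}\big(2\pi(t-s)(1-t+s)\big)^{-1/2}ds\,dt<\infty .$$
Let $S$ be the event that $\varrho\ge c/2$ and that this norm is at most a large constant. Then $\mathbb P_z(S)\ge c'/2$. On $S$, the law of $Z$ under $Q$ dominates $c/2$ times Wiener measure.

Apply Theorem 3.2 to $(G-U(y))\circ\lambda^{-1}$ at $z=\lambda(y)$, and integrate over $y\in B$. By (3) and Lemma A.3, after decreasing $\eta$,
$$\int_B\|G-U(y)\|_{-1,I(y,\eta)}\,dy\le CE_Q\big[\mathbf 1_S\mathbf 1_B(X_1)|F[f]|\big].$$
Take $\chi\in C_c^\infty(-\eta,\eta)$ with integral one, and set $\kappa=\int\chi G$. Then
$$|U(y)-\kappa|=\Big|\int\chi\,(G-U(y))\Big|\le C\|G-U(y)\|_{-1,I(y,\eta)},$$
and (7) follows from the triangle inequality. ∎

For $J=J_\rho$ and $h\le h_0:=\min(\eta/2,\rho)$, put
$$\omega_h=\mathbf 1_S\big(h^{-2}+h^{-3}\mathbf 1\{X_1\in J_h\}\big).$$
By Lemma A.3,

$$\omega_h\le2h^{-3},\qquad E_Q\omega_h^2\le Ch^{-5}. \tag{8}$$

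**Proposition B.2.** *Under Assumptions 2.1–2.3 with $J=J_\rho$, for $h\le h_0$,*
$$|v(x)|+h^{-1}|u(x)|\le Ch^\beta\|f\|_{(\beta)}+CE_Q\big[\omega_h|F[f]|\big].$$

*Proof.* Write $H=\|f\|_{(\beta)}$ and $M=E_Q[\omega_h|F[f]|]$. Apply (7) with $B=J_h$, and with $B=B_0:=[x-h_0,x+h_0]$. Since $I(y,\eta)\supset B_0$ for $y\in B_0$,

$$\int_{J_h}|U-\kappa|\le Ch^3M,\qquad \|G-\kappa\|_{-1,B_0}\le Ch^2M. \tag{9}$$

Let $\psi\in C_c^\infty(-1,1)$ have integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil+1$. Put $\psi_h(y)=h^{-1}\psi((y-x)/h)$.

*The constant.* The function $U$ has smoothness $\beta+1$ and $U(0)=0$. Hence $|\int h^{-1}\psi(y/h)U(y)dy|\le Ch^{\beta+1}H$, and (9) gives $|\kappa|\le C(h^{\beta+1}H+h^2M)$.

*The value $v(x)$.* By the definition of $G$,
$$\int\psi_h\frac v{a^*}=\int\frac{\psi_h}{a^*}(G-\kappa)+\kappa\int\frac{\psi_h}{a^*}-\frac12\int\psi_h''\,(U-\kappa).$$
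The three terms are bounded by $Ch^{-3/2}h^2M$, $C|\kappa|$ and $CM$. The left side differs from $v(x)/a^*(x)$ by at most $Ch^\beta H$.

*The value $u(x)$.* Let $\Psi$ be the compactly supported primitive of $\psi_{h^2}-\psi_h$. It is bounded, is supported in $[x-h,x+h]$, and satisfies $\|\Psi'\|_2\le C/h$. Let $V$ be a primitive of $v/a^*$. Integration by parts and $u'=2(G-v)/a^*$ give
$$\int\psi_{h^2}u=-\int\psi_h'(U-\kappa)-2\int\frac{\Psi}{a^*}(G-\kappa)-2\kappa\int\frac\Psi{a^*}-2\int(\psi_{h^2}-\psi_h)V .$$
The four terms are bounded by $ChM$, $ChM$, $Ch|\kappa|$ and $Ch^{\beta+1}H$. The left side differs from $u(x)$ by at most $Ch^{2\beta}H\le Ch^{\beta+1}H$. ∎

### B.4 Proof of Corollary 3.3

Suppose $\|f\|_{(\beta)}\le C$, and let $e=E_Q[\mathbf 1_SF[f]^2]$, which is bounded. By Proposition B.2 and (8), $|u(x)|+|v(x)|\le C(h^\beta+h^{-5/2}\sqrt e)$. Optimizing over $h\le h_0$ gives

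$$|u(x)|+|v(x)|\le C\,E_Q\big[\mathbf 1_SF[f]^2\big]^{\beta/(2\beta+5)}. \tag{10}$$

On $S$, all coordinates of $\pi_\theta$ and $\pi^*$ are bounded below, by Lemma A.4. Hence $|F[f_{kl}^\theta-f_{kl}^{\theta^*}]|\le C|\pi_\theta-\pi^*|$ there. Apply (10) and Lemma A.5. Sharpness is proved in Section D.3. ∎

## C. Proof of Proposition 4.1

Write $\|g\|^2=E_Q[\mathbf 1_\Omega|g|^2]$ and condition on $\mathcal Y_N$. For one observation, the loss of $\theta$ minus that of $\pi^*$ is bounded and has mean $\|\bar\pi_{\theta,\hat p}-\pi^*\|^2$. Its second moment is at most a constant times this mean. Bernstein's inequality and a union bound give
$$\mathbb E\big[\|\hat\pi-\pi^*\|^2\mid\mathcal Y_N\big]\le2\min_{\theta\in\Theta_N}\|\bar\pi_{\theta,\hat p}-\pi^*\|^2+C\,\frac{1+\log|\Theta_N|}N .$$

The entropy of a Hölder ball gives $\log|\Theta_N|\le Cr_N^{-1/\beta}=CNr_N^2$. By Lemma A.4, the minimum is at most $C(r_N^2+1/n+|\hat p-p^*|^2)$. Since $\mathbb E|\hat p-p^*|^2\le1/N$, the first claim follows.

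Let $\Delta_{kl}$ be the restriction of $f_{kl}^{\theta^*}-f_{kl}^{\hat\theta}$ to $[-L,L]$, so that $\|\Delta_{kl}\|_{(\beta)}\le C$. On $\Omega$,
$$|\bar F[\Delta_{kl}]|\le C\big(|\hat\pi-\bar\pi^*|+|\hat p-p^*|\big).$$
Since $S\setminus\Omega\subset\{V_n>2R\}$, Lemma A.4 yields

$$\mathbb E\,E_Q\big[\mathbf 1_SF[\Delta_{kl}]^2\big]\le Cr_N^2 . \tag{11}$$

The second claim follows from (10), Jensen's inequality and Lemma A.5. ∎

## D. Proofs of Section 5

### D.1 Proof of Theorem 5.1

The excess risk is at most $2\,\mathbb E\,E_P[\mathbf 1_{\mathcal J}|\hat\pi-\pi^*|]$. By Lemma A.4, this is at most
$$C\sum_{k,l}\mathbb E\,E_P\big[\mathbf 1_{\mathcal J}|F[\Delta_{kl}]|\big]+CN^{-1/2}.$$

For Lipschitz $f$, take $\kappa$ from Proposition B.1. By (3), Lemmas A.1 and A.3, and Cauchy–Schwarz,
$$E_P\big[\mathbf 1_{\mathcal J}|F[f]|\big]\le C\int_J|U-\kappa|+C\|G-\kappa\|_{-1,J}.$$

Write $J=[y_-,y_+]$. For $y\in J$ within $\eta$ of $y_+$, the interval $I(y,\eta)$ contains $[-\eta,y_+]$. Near $y_-$, it contains $[y_-,\eta]$. A smooth cutoff splits any element of $H_0^1(J)$ between these two intervals. Therefore (7) gives
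$$E_P\big[\mathbf 1_{\mathcal J}|F[f]|\big]\le CE_Q\big[\mathbf 1_S|F[f]|\big].$$
Conclude with (11). ∎

### D.2 Proof of Theorem 5.2

**Step 1: the error is controlled by $\mathrm{Cr}(\hat\alpha)$.** Condition on $\mathcal D_N$, on $\mathcal Y_N$, and on the continuous paths underlying $\mathcal D_N'$. For $\bar X^j\in\Omega$, the brackets in (5) are independent and bounded, with means $\pi_k^*/\hat\pi_k-\pi_l^*/\hat\pi_l$.

Replace $\pi^*$ by $\bar\pi^*$ and use $t-1=\log t+O((t-1)^2)$. The $j$-th mean equals $\bar F[\Delta_{kl}](\bar X^j)+R_j$, where
$$|R_j|\le C\big(|\pi^*-\bar\pi^*|+|\hat p-p^*|+|\hat\pi-\pi^*|^2\big)(X^j).$$

The centred part of (5) has conditional standard deviation at most $C|\hat\alpha|_2/N$. Since $\|\Delta_{kl}\|_{(\beta)}\le C$, the conditional mean absolute error is at most $C\,\mathrm{Cr}(\hat\alpha)(1+T_1+T_2)$, with
$$T_1^2=\sum_j|\pi^*-\bar\pi^*|^2(X^j)+N|\hat p-p^*|^2,\qquad T_2=\frac{N^{4/7}}N\sum_j\big(\mathbf 1_\Omega|\hat\pi-\pi^*|^2\big)(X^j).$$

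As $n\ge N$, we have $\mathbb ET_1^2\le C$. Given $(\mathcal D_N,\mathcal Y_N)$, the $L^2$ norm of $T_2$ is at most $N^{4/7}(\|\hat\pi-\pi^*\|^2+1/N)$. This has bounded mean by Proposition 4.1, because $r_N^2\le N^{-2/3}$. Since $\mathrm{Cr}(\hat\alpha)$ is independent of $(\mathcal D_N,\mathcal Y_N)$,

$$\mathbb E|\tilde\ell_{kl}-\ell(f_{kl}^{\theta^*})|\le C\big(\mathbb E\,\mathrm{Cr}(\hat\alpha)^2\big)^{1/2}. \tag{12}$$

**Step 2: good weights exist.** Take $\ell(f)=v(x)$ and $h=h_0N^{-1/(2\beta+5)}$. Proposition B.2 bounds $\ell$ on the subspace $\{(f,F[f])\}$ of the direct sum of the Hölder space and $L^1(\omega_hQ)$. By the Hahn–Banach theorem, there is a function $\gamma(X)$ such that

$$|\gamma|\le C\omega_h,\qquad \big|\ell(f)-E_Q[\gamma F[f]]\big|\le Ch^\beta\|f\|_{(\beta)}\quad\text{for all }f. \tag{13}$$

The vector $\alpha_j=(\gamma\mathbf 1_\Omega)(X^j)$ is feasible, so $\mathrm{Cr}(\hat\alpha)\le\mathrm{Cr}(\alpha)$. By (8), its two penalties have $L^2$ norm at most $C(h^{-5/2}N^{-1/2}+h^{-3}N^{-4/7})$. By Lemma A.4 and Cauchy–Schwarz, replacing $F[f]$ by $\mathbf 1_\Omega\bar F[f]$ in (13) costs at most $Ch^{-5/2}n^{-1/2}\|f\|_{(\beta)}$.

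**Step 3: the empirical fluctuation.** The Hölder unit ball is bounded in $\mathcal H=H^1(-L,L)^2$. Let $(\varphi_m)_{m\ge1}$ be the orthonormal cosine basis of $\mathcal H$, ordered by frequency. It satisfies $\|\varphi_m\|_\infty\le C/m$ and $\|\varphi_m\|_{(1)}\le C$. With $Q_N$ the empirical measure,
$$\mathbb E\sup_{\|f\|_{(\beta)}\le1}\big|(Q_N-Q)(\gamma\mathbf 1_\Omega\bar F[f])\big|^2\le\frac CN\,E_Q\Big[\gamma^2\sum_m\bar F[\varphi_m]^2\Big].$$

On $S$, formula (3) and the bound on the occupation density give $|F[f]|\le C\|f\|_{\mathcal H}$. Hence $\sum_mF[\varphi_m]^2\le C$ there. By Lemma A.4,
$$\sum_mE_Q(\bar F[\varphi_m]-F[\varphi_m])^2\le C\sum_m\min(m^{-2},n^{-1})\le Cn^{-1/2}.$$
The fluctuation therefore has second moment at most $C(h^{-5}+h^{-6}n^{-1/2})/N\le Ch^{-5}/N$.

**Conclusion.** Steps 2 and 3 give
$$\big(\mathbb E\,\mathrm{Cr}(\hat\alpha)^2\big)^{1/2}\le C\big(h^\beta+h^{-5/2}N^{-1/2}+h^{-3}N^{-4/7}\big)\le Ch^\beta,$$
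because $(\beta+3)/(2\beta+5)\le4/7$ for $\beta\ge1$. For $\ell(f)=u(x)$, Proposition B.2 multiplies both bounds in (13) by $h$, and so the result is $Ch^{\beta+1}$. Inequality (12) proves the first two claims, and Lemma A.5 proves the third. ∎

### D.3 Proof of Theorem 5.3

Take $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=0$ and $\chi'(0)=\chi''(0)=1$. Put
$$h=N^{-1/(2\beta+5)},\qquad \phi(y)=\varepsilon h^{\beta+2}\chi\big((y-x)/h\big).$$
For $N$ large, $\phi$ is supported in $(-L,L)$ and $\phi(0)=0$. We compare the drifts
$$b_k^0=\mu_k,\qquad b_k^1=\mu_k+\phi''-2\mu_k\phi' .$$
For small fixed $\varepsilon$, we have $\|b_k^1-\mu_k\|_{(\beta)}\le\delta$.

By (3), the log-likelihood ratio of the two models in class $k$ is $\Xi+\Xi_k$, where
$$\Xi=\phi'(X_1)-\phi'(0)-\frac12\int_0^1\big(\phi'''+(\phi'')^2\big)(X_s)ds,$$
$$\Xi_k=-2\mu_k\phi(X_1)+2\int_0^1\big(\mu_k^2\phi'+\mu_k\phi'\phi''-\mu_k^2(\phi')^2\big)(X_s)ds .$$
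Both are bounded by $C\varepsilon$, since $\beta\ge1$.

Let $P_0^X,P_1^X$ be the two laws of $X$. Choose $w_0=1-\delta/2$ and $w_1=w_0\,dP_0^X/dP_1^X$. For small $\varepsilon$, $w_1$ takes values in $[1-\delta,1]$. The recorded paths then have the law $P_0^X$ in both models.

The common term $\Xi$ cancels from the posterior, so $\pi_k^1\propto\pi_k^0e^{\Xi_k}$. By Hoeffding's lemma, the laws $Q_0,Q_1$ of a recorded pair satisfy
$$\mathrm{KL}(Q_0,Q_1)\le\tfrac12\sum_kE_{P_0}\Xi_k^2 .$$

Under $P_0$, the density of $X_s$ is at most $(2\pi s)^{-1/2}$, and
$$\frac12\int_0^1\phi'(X_s)ds=\int_0^{X_1}\phi-\int_0^1\phi(X_s)dX_s .$$
Consequently
$$E_{P_0}\Xi_k^2\le C\big(\|\phi\|_2^2+\|\phi'\phi''\|_2^2+\|(\phi')^2\|_2^2\big)\le C\varepsilon^2\big(h^{2\beta+5}+h^{4\beta+3}\big)\le C\varepsilon^2/N .$$

The sample $\mathcal Y_N$ has the same law in both models, so the divergence between the full samples is at most $C\varepsilon^2$. On the other hand,
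$$|b_k^1-b_k^0|(x)=\varepsilon h^\beta|1-2\mu_kh|,\qquad \big|(b_k^1-b_l^1)-(b_k^0-b_l^0)\big|(x)=2\varepsilon|\mu_k-\mu_l|h^{\beta+1}.$$
Pinsker's inequality and Le Cam's two-point bound give the theorem.

Finally, under the first model the second set of coefficients has $\mathcal E\le Ch^{2\beta+5}$, while its error at $x$ is of order $h^\beta$. This proves the sharpness in Corollary 3.3. ∎
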